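# Cumulative Descent of Restarted Anderson Acceleration: Chebyshev Bounds in Hindsight and a Sharp Speedup

Claude

*Autonomous unpublished manuscript*

**Abstract.** Near a nondegenerate minimizer, a step of the Anderson accelerated gradient method with restarting (AA-R) is known to be as good as one gradient step, up to higher-order terms. We determine how many gradient steps it is worth over a whole run. For convex quadratics, we show that AA-R with memory $m$ obeys, up to a factor depending only on $m$, the mode-by-mode error bound of the cyclic Chebyshev method tuned in hindsight to the given problem and initial point. We then show that $k$ steps of AA-R do the work of $(m+1)(1+\cos\frac{\pi}{2m+2})k-O(\log(k/\varepsilon))$ gradient steps from the same point, up to $\varepsilon$ times the initial optimality gap. The leading constant and the order of the correction are optimal. Neither estimate involves the condition number or the dimension. The analysis also covers restarted conjugate residuals and conjugate gradients.

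## 1. Introduction

Consider the problem
$$\min_{x\in\mathbb R^n} f(x),$$
where $\nabla f$ is $L$-Lipschitz, and the gradient mapping $g(x)=x-\frac1L\nabla f(x)$. Anderson acceleration (AA) [2] replaces $g(x^k)$ by an affine combination of recent gradient steps, with weights given by a least-squares problem. Its restarted version, AA-R, clears the memory after each cycle of $m+1$ steps.

Ouyang, Liu, and Milzarek [11, Theorem 3.6] proved that, near a nondegenerate minimizer and under a conditioning assumption,
$$f(x^{k+1})\le f(g(x^k))+O(\|\nabla f(x^{k-\hat m})\|^3),\qquad \hat m=\operatorname{mod}(k,m+1).\tag{1.1}$$
This credits each step with one gradient step, whatever the memory. Moreover, that gradient step starts from the AA-R iterate, so (1.1) does not compare two runs. We ask:

> *If AA-R and the gradient method start from the same point, how many gradient steps is each step of AA-R guaranteed to be worth?*

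For convex quadratics, and in the sense of Theorem 4.1, the answer is exactly
$$\chi_m=(m+1)\Big(1+\cos\frac{\pi}{2m+2}\Big).$$
For example, $\chi_1=2+\sqrt2$, $\chi_5\approx11.8$, and $\chi_{10}\approx21.9$.

### 1.1. Related Work and Literature

On linear problems, AA is closely tied to GMRES [12, 17], and its local convergence is studied in [3, 15]. Per-cycle bounds for extrapolation methods are classically obtained from polynomial minimax problems on the spectrum [13, 14]. Krzysik, De Sterck, and Smith [7] analyze the asymptotic factor of AA-R for $m=1$ and show that it depends strongly on the initial point. Lerman and Zhang [8] give sharp memory thresholds for windowed AA to improve on the fixed-point contraction factor. Such rates are governed by the extreme eigenvalues, however little of the error these carry. They do not compare two finite runs on a given instance.

Instance-wise comparisons are known without restarts. Low-degree approximation of monomials [10] lets one long Krylov cycle imitate many gradient steps. Hucker, Reiß, and Stark [6] bound the error of conjugate gradients (CG) by that of gradient flow at a data-dependent time. For steepest descent, Velikanov and Yarotsky [16] establish tight orders of convergence over power-law classes of spectra.

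We use three ideas from the literature. Proposition 3.4 extends a truncation argument of Nemirovskii [9], see also [5, 6], to products of residual polynomials. Lemma 3.5 adapts the monotone quantity of Akaike [1] and Forsythe [4]. The monotone envelope in our main bound is the "flattened polynomial" of [16].

### 1.2. Contributions

- We compare AA-R with a whole family of cyclic Chebyshev methods at once. The loss is a constant factor that does not grow with the number of restarts (Theorem 3.3). To our knowledge, this is new even for steepest descent.
- We prove that the guaranteed speedup over the gradient method is $\chi_m$, with a logarithmic correction, and that both terms are sharp (Theorem 4.1 and Proposition 4.2).
- We transfer this speedup to nonquadratic functions under the local assumptions of [11] (Corollary 4.3).

The unspecified constants come from a compactness argument. We do not estimate their dependence on $m$.

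### 1.3. Organization

Section 2 describes AA-R by polynomials. Section 3 proves the comparison with Chebyshev cycles, and Section 4 treats the gradient method. Two proofs are deferred to the appendices.

### 1.4. Notation

We write $\Pi_d$ for the real polynomials in $\lambda$ of degree at most $d$, $T_d$ for the Chebyshev polynomial of degree $d$, and $g^N$ for the $N$-fold composition of $g$. The letters $C,C_1,C_2,\dots$ denote positive constants depending only on $m$. The value of $C$ may change between occurrences.

## 2. Anderson Acceleration with Restarting

Fix $m\ge1$. Except in Corollary 4.3, we work under the following assumption.

**Assumption 2.1.** We have $f(x)=f^\star+\frac12(x-x^\star)^\top B(x-x^\star)$, where $B$ is symmetric and $0\prec B\preceq LI$.

No lower bound on the eigenvalues is used. Semidefinite $B$ are covered by restricting to the range of $B$. Dividing $f$ by $L$, we assume $L=1$.

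**Algorithm 2.1 (AA-R).** Choose $x^0$. For $k=0,1,\dots$:

1. Set $\hat m=\operatorname{mod}(k,m+1)$.
2. Minimize $\|\sum_{i=0}^{\hat m}\alpha_i\nabla f(x^{k-i})\|$ subject to $\sum_i\alpha_i=1$.
3. Set $x^{k+1}=\sum_{i=0}^{\hat m}\alpha_i\,g(x^{k-i})$.

Let $y^j=x^{j(m+1)}$ be the restart points. One cycle amounts to $m$ steps of the conjugate residual method (CR) followed by one gradient step [11, 12, 17]. That is,
$$\nabla f(y^{j+1})=F_j(B)\nabla f(y^j),\qquad F_j=Mp_j,\qquad M(\lambda)=1-\lambda,\tag{2.1}$$
where $p_j$ minimizes $\|p(B)\nabla f(y^j)\|$ over $p\in\Pi_m$ with $p(0)=1$.

With $M\equiv1$ instead, (2.1) describes CR restarted every $m$ steps. We treat both choices of $M$ together and set
$$\mathcal Q=\{Mp:\ p\in\Pi_m,\ p(0)=1\}.$$
Two elements of $\mathcal Q$ differ by $\lambda Ms$ for some $s\in\Pi_{m-1}$.

Let $(\lambda_i,v_i)$ be orthonormal eigenpairs of $B$, and let $\mu_j=\sum_i\langle\nabla f(y^j),v_i\rangle^2\delta_{\lambda_i}$. Then
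$$\mu_{j+1}=F_j^2\mu_j,\qquad \int \lambda\,p_j\,s\,d\mu_j=0\quad\text{for all }s\in\Pi_{m-1}.\tag{2.2}$$
If $y^{j+1}\ne x^\star$, then $\mu_j$ has at least $m+1$ atoms. In that case $p_j$ is the $m$th orthogonal polynomial of $\lambda\mu_j$, and it has $m$ simple zeros in $(0,1)$.

## 3. Cumulative Descent Properties of AA-R

The optimality of $p_j$ compares a cycle with other polynomials applied at the current point $y^j$. Iterating this comparison in the usual way discards all information on how the initial error is distributed over the spectrum. Our aim is to retain that information.

### 3.1. Chebyshev Cycles

With $\kappa_m=\cos\frac{\pi}{2m+2}$, define
$$T(w)=\begin{cases}T_{m+1}\big((1+\kappa_m)w-\kappa_m\big)&\text{if }M=1-\lambda,\\ T_m(2w-1)&\text{if }M\equiv1.\end{cases}$$
The zeros $\omega_i$ of $T$ lie in $[0,1)$, and the largest one, $\omega$, is positive. In the first case $T(0)=0$. We call $t<1$ *admissible* if $1/(1-t)>\omega$, and then set
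$$\rho(t)=\frac1{T(1/(1-t))},\qquad q_t(\lambda)=\rho(t)\,T\Big(\frac{1-\lambda}{1-t}\Big)\in\mathcal Q.$$
The function $\rho$ is a decreasing homeomorphism from the admissible interval onto $(0,\infty)$. The zeros of $q_t$ lie in $(0,1]$, and $q_t'<0$ on $(-\infty,t]$. There are points
$$t=\xi_0<\xi_1<\dots<\xi_m\le1\qquad\text{with}\qquad q_t(\xi_i)=(-1)^i\rho(t),\tag{3.1}$$
and $|q_t|<\rho(t)$ on the rest of $[t,1]$.

Using the reciprocal zeros of $q_t$ periodically as step sizes gives a cyclic Chebyshev method, cf. [18], tuned to the interval $[t,1]$. Each cycle multiplies the error by $q_t(B)$. For $t\in(0,1)$, the least nonincreasing majorant of $|q_t|$ on $[0,1]$ is
$$\bar q_t(\lambda)=q_t(\min\{\lambda,t\})\ge\rho(t).$$

Put $\varphi(r)=\log T(e^r)$ for $r>\log\omega$, and $r_t=-\log(1-t)$. If $q_t>0$ on $[0,z]$, then
$$\log\rho(t)=-\varphi(r_t),\qquad \log q_t(z)=\varphi(r_t-r_z)-\varphi(r_t).\tag{3.2}$$
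The expansion
$$\varphi'(r)=\sum_i\frac1{1-\omega_ie^{-r}}=\sum_i\sum_{l\ge0}\omega_i^le^{-lr}$$
shows that $\varphi'\ge1$, that $\varphi''<0$, and that $\varphi'$ is log-convex. Furthermore, $\varphi(0)=0$ and
$$\tau:=\varphi'(0)=T'(1)=\begin{cases}(m+1)\chi_m&\text{for AA-R},\\ 2m^2&\text{for restarted CR}.\end{cases}$$

The first lemma quantifies the trade-off between damping a small eigenvalue $z$ and keeping the level $\rho$ low.

**Lemma 3.1.** *Let $0<z\le t\le\frac12$. There is $\beta\in[z/C,Cz]$ such that $q_t(z)\rho(t)^\beta\ge e^{-Cz}$ and*
$$q_{\hat t}(z)\,\rho(\hat t)^\beta\le q_t(z)\,\rho(t)^\beta$$
*for every admissible $\hat t$ with $q_{\hat t}>0$ on $[0,z]$.*

*Proof.* Define $\beta$ by $1+\beta=\varphi'(r_t-r_z)/\varphi'(r_t)$. We have $z\le r_z\le2z$ and $r_z\le r_t\le\log2$. On $[0,\log2]$, both $\varphi'$ and $-\varphi''$ lie between positive constants. Together with (3.2), this gives the first two claims.

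The logarithm of $q_{\hat t}(z)\rho(\hat t)^\beta$ is the value at $r=r_{\hat t}$ of
$$\varphi(r-r_z)-(1+\beta)\varphi(r),\qquad r>r_z+\log\omega.$$
By log-convexity, $\varphi'(r-r_z)/\varphi'(r)$ is nonincreasing in $r$. Hence the displayed function is maximal at $r_t$. ∎

The second lemma says that large oscillations force a polynomial in $\mathcal Q$ to fall quickly near zero. It is proved in Appendix A.

**Lemma 3.2.** *Let $\hat t$ be admissible, let $z\in[0,1)$, and let $u\in\mathcal Q$ be positive on $[0,z]$. Suppose that $(-1)^iu(\eta_i)\ge\rho(\hat t)$ at points $z<\eta_1<\dots<\eta_m\le1$. Then $q_{\hat t}>0$ on $[0,z]$. Moreover, if $u-q_{\hat t}=\lambda Ms$, then $s(z)\le0$, with equality only for $u=q_{\hat t}$.*

### 3.2. Comparison with the Best Cycle in Hindsight

We can now state the main result.

**Theorem 3.3.** *Let Assumption 2.1 hold with $L=1$, and let $y^0=x^0,y^1,\dots$ be the restart points of AA-R or of restarted CR. For all $c\ge0$ and $\gamma\in\{0,1,2\}$,*
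$$\|B^{\gamma/2}(y^c-x^\star)\|\le C\inf_{0<t\le1/2}\big\|B^{\gamma/2}\,\bar q_t(B)^c\,(x^0-x^\star)\big\|.$$
*In particular, if $e_i=\frac12\lambda_i\langle x^0-x^\star,v_i\rangle^2$ is the contribution of the $i$th eigenvector to $f(x^0)-f^\star$, then*
$$f(y^c)-f^\star\le C\inf_{0<t\le1/2}\ \sum_i e_i\,\bar q_t(\lambda_i)^{2c}.$$

When $\lambda_{\min}(B)\le\frac12$, the choice $t=\lambda_{\min}(B)$ gives the usual worst-case rate. The theorem also allows $t$ to depend on $x^0$ and $c$. Eigenvalues below $t$ then still receive their full damping $q_t(\lambda_i)^c$.

If $e^j$ are the errors of restarted CG, then $B^{-1/2}e^j$ are errors of restarted CR. So the case $\gamma=2$ bounds the function values of restarted CG, including steepest descent with exact line search.

The envelope $\bar q_t$ cannot be replaced by $|q_t|$. For AA-R, let the eigenvalues of $B$ be the $m+1$ zeros of $q_t$, and let all $e_i$ be positive. Then $q_t(B)=0$. The zeros of $p_0$ lie strictly between the eigenvalues, so $y^1\neq x^\star$.

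The proof has three parts. In Section 3.3, we bound the error using only the eigenvalues to the left of all zeros generated during the run. In Section 3.4, we find a bounded nondecreasing quantity attached to the cycles. In Section 3.5, we show that its increment pays for any amount by which two consecutive cycles fall short of two Chebyshev cycles.

For the rest of this section, fix $c\ge1$ with $y^c\ne x^\star$, since the other cases are trivial. Let $\theta_j$ be the smallest zero of $p_j$, and let $\theta=\min_{j<c}\theta_j$.

### 3.3. Connecting the Error and the Small Eigenvalues

Define
$$G(\lambda)=\frac{(F_0\cdots F_{c-1})(\lambda)^2}{1-\lambda/\theta}\quad\text{for }0\le\lambda<\theta,\qquad G(\lambda)=0\quad\text{for }\lambda\ge\theta.$$
The denominator cancels one linear factor of the numerator. Thus $G$ is nonincreasing with values in $[0,1]$.

**Proposition 3.4.** *For every nonincreasing $w:(0,1]\to[0,\infty)$, we have $\int w\,d\mu_c\le\int wG\,d\mu_0$.*

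*Proof.* We first consider one cycle. Let $b\in(\theta_j,\infty]$, and let $v\ge0$ be nonincreasing and zero for $\lambda\ge b$. Set
$$R(\lambda)=\frac{1-\lambda/b}{1-\lambda/\theta_j}=1+\frac{(1/\theta_j-1/b)\lambda}{1-\lambda/\theta_j}.$$
By (2.2), $\int(R-1)p_j^2\,d\mu_j=0$. We have $R\ge1$ on $(0,\theta_j)$, $R\le1$ on $(\theta_j,\infty)$, and $R\le0$ on $(\theta_j,b)$. Therefore,
$$\int_{\lambda>\theta_j}vp_j^2\,d\mu_j\le v(\theta_j)\int_{\lambda>\theta_j}(1-R)p_j^2\,d\mu_j=v(\theta_j)\int_{\lambda<\theta_j}(R-1)p_j^2\,d\mu_j.$$
Since $v\ge v(\theta_j)$ on $(0,\theta_j)$, it follows that
$$\int vp_j^2\,d\mu_j\le\int_{\lambda<\theta_j}vRp_j^2\,d\mu_j.\tag{3.3}$$

Now let $b_j=\min_{j\le i<c}\theta_i$ and
$$G_j=\mathbf 1_{\{\lambda<b_j\}}\frac{(F_j\cdots F_{c-1})^2}{1-\lambda/b_j},$$
with $b_c=\infty$ and $G_c=1$. Each $G_j$ is nonincreasing on $(0,1]$. We claim that
$$\int wG_{j+1}\,d\mu_{j+1}\le\int wG_j\,d\mu_j.$$
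If $\theta_j\ge b_{j+1}$, this is an equality. Otherwise it is (3.3) with $v=wG_{j+1}M^2$ and $b=b_{j+1}$. As $G_0=G$, the result follows. ∎

### 3.4. Connecting Consecutive Cycles

Put $a_0=\int\lambda\,d\mu_0$. For $1\le j\le c$, define the numbers $a_j$ and the probability measures $\nu_j$ by
$$a_j=\int\lambda p_{j-1}^2\,d\mu_{j-1},\qquad \nu_j=a_j^{-1}\lambda p_{j-1}^2\,\mu_{j-1}.$$
Then $a_jM^2\nu_j=\lambda\mu_j$. For $1\le j<c$, (2.2) becomes
$$a_{j+1}\nu_{j+1}=a_jF_j^2\nu_j,\qquad\int F_jMs\,d\nu_j=0\quad\text{for all }s\in\Pi_{m-1}.\tag{3.4}$$
Let $d_j$ be the product of the zeros of $p_j$, and set
$$h_j=d_j^2\,a_{j+1}/a_j,\qquad 0\le j<c.$$
Since $|d_jp_j|\le1$ and $|M|\le1$ on $[0,1]$, we have $0<h_j\le1$.

**Lemma 3.5.** *Let $1\le j\le c-2$. Set $Q=F_jF_{j+1}$ and $\hat\rho=(h_{j+1}/(d_jd_{j+1}))^{1/2}$. Then*
$$\int(Q-\hat\rho^2)^2\,d\nu_j=\frac{h_{j+1}(h_{j+1}-h_j)}{(d_jd_{j+1})^2},\tag{3.5}$$
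$$\int(Q-\hat\rho^2)F_jMs\,d\nu_j=0\quad\text{for all }s\in\Pi_m.\tag{3.6}$$
*In particular, $h_j\le h_{j+1}$ and $a_{j+2}/a_j\le\hat\rho^4$.*

*Proof.* The polynomial $d_{j+1}p_{j+1}-d_jp_j$ lies in $\Pi_{m-1}$. Hence (3.4) gives
$$\int Q\,d\nu_j=\frac{h_j}{d_jd_{j+1}},\qquad\int Q^2\,d\nu_j=\frac{a_{j+2}}{a_j}=\frac{h_jh_{j+1}}{(d_jd_{j+1})^2}.$$
These identities imply (3.5), the last two claims, and (3.6) for $s=p_{j+1}$. For $s\in\Pi_{m-1}$, both terms in (3.6) vanish by (3.4), applied at $j+1$ and at $j$. ∎

### 3.5. Connecting AA-R and Chebyshev Cycles

Let $0<z\le t\le\frac12$ with $z<\theta$, and take $\beta$ from Lemma 3.1. We measure the shortfall of cycle $j$ by
$$D_j=\log\frac{F_j(z)^2\,(a_{j+1}/a_j)^\beta}{q_t(z)^2\,\rho(t)^{2\beta}}.$$
A cycle can thus make up for weak damping at $z$ by strongly reducing $a_j$.

**Lemma 3.6.** *For $0\le j<c$,*
$$D_j\le D_j-\log(1-z/\theta_j)\le z\Big(C-\frac1{2\theta_j}+\frac{\log h_j}{C}\Big).$$

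*Proof.* Let $\vartheta$ range over the zeros of $p_j$. We have
$$\frac{F_j(z)^2}{1-z/\theta_j}\le F_j(z)\le\exp\Big(-z\sum_\vartheta\frac1\vartheta\Big),\qquad \frac{a_{j+1}}{a_j}=h_j\prod_\vartheta\vartheta^{-2}.$$
By Lemma 3.1, the middle expression in the claim is at most
$$Cz+\beta\log h_j+z\sum_\vartheta\Big(-\frac1\vartheta+C\log\frac1\vartheta\Big).$$
Each summand is at most a constant minus $1/(2\vartheta)$. Finally, $\beta\ge z/C$ and $\log h_j\le0$. ∎

Summing this estimate would lose a factor exponential in $c$. The next theorem replaces it by a bound that telescopes.

**Theorem 3.7.** *For $1\le j\le c-2$, we have $D_j+D_{j+1}\le Cz\,(h_{j+1}-h_j)$.*

*Proof.* Use $Q$ and $\hat\rho$ from Lemma 3.5, and abbreviate
$$F=F_j,\quad\tilde F=F_{j+1},\quad u=\tfrac12(F+\tilde F),\quad\nu=\nu_j,\quad\delta=h_{j+1}-h_j.$$
Define $\hat t$ by $\rho(\hat t)=\hat\rho$. Put $\hat q=q_{\hat t}$, and write $u-\hat q=\lambda Ms$ with $s\in\Pi_{m-1}$.

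Suppose the theorem is false. Then for each $l\in\mathbb N$ there is a choice of $(B,x^0,c,j,t,z)$ with
$$D_j+D_{j+1}>lz\delta\ge0.\tag{3.7}$$
We suppress the index $l$. All limits and $O(\cdot)$ terms refer to $l\to\infty$.

**Step 1: Passing to a limit.** By (3.7) and Lemma 3.6, we have $\delta\to0$, while $\theta_j,\theta_{j+1},h_j,h_{j+1}$ stay bounded away from zero. So do $d_j$ and $d_{j+1}$, and $\hat\rho$ stays in a compact subset of $(0,\infty)$. Lemma 3.5 gives
$$0<D_j+D_{j+1}\le\log\frac{Q(z)^2\hat\rho^{4\beta}}{q_t(z)^4\rho(t)^{4\beta}}.\tag{3.8}$$
By Lemma 3.1, $Q(z)$ is therefore bounded away from zero.

Pass to a subsequence along which $z$, $\hat\rho$, and the zeros of $F$ and $\tilde F$ converge, and $\nu$ converges weakly on $[0,1]$. We mark limits by the subscript $\infty$. Both $F_\infty$ and $\tilde F_\infty$ are positive on $[0,z_\infty]$. By (3.5),
$$F_\infty\tilde F_\infty=\hat\rho_\infty^2\quad\text{on }S:=\operatorname{supp}\nu_\infty.\tag{3.9}$$

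**Step 2: Identifying the limit.** By (3.9), neither $F_\infty$ nor $M$ vanishes on $S$. If $F_\infty$ changed sign fewer than $m$ times along $S$, some $v\in\Pi_{m-1}$ would satisfy $F_\infty Mv>0$ on $S$. This would contradict the limit of (3.4).

Hence $S$ contains points $\eta_0<\dots<\eta_m$ with $(-1)^iF_\infty(\eta_i)>0$. By (3.9) and the arithmetic-geometric mean inequality,
$$(-1)^iu_\infty(\eta_i)\ge\hat\rho_\infty.$$
Lemma 3.2 applies to $u_\infty$ and shows that $\hat q_\infty>0$ on $[0,z_\infty]$. Thus $\hat q>0$ on $[0,z]$ for large $l$. Using $Q(z)\le u(z)^2$ and Lemma 3.1 in (3.8), we obtain
$$0<D_j+D_{j+1}\le4\log\frac{u(z)}{\hat q(z)}\le\frac{4zM(z)s(z)}{\hat q(z)}.\tag{3.10}$$
It follows that $s_\infty(z_\infty)\ge0$. The equality case of Lemma 3.2 now gives $u_\infty=\hat q_\infty$.

Let $\xi_0<\dots<\xi_m$ be the points (3.1) of $\hat q_\infty$. Necessarily $\eta_i=\xi_i$ for $i\ge1$. At these $m$ points, the values of $F_\infty$ and $\tilde F_\infty$ have sum $2\hat q_\infty$ and product $\hat q_\infty^2$, so both equal $\hat q_\infty$. As all three polynomials lie in $\mathcal Q$, we conclude that
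$$F_\infty=\tilde F_\infty=\hat q_\infty,\qquad\{\xi_1,\dots,\xi_m\}\subset S\subset\{\xi_0,\dots,\xi_m\}.$$

**Step 3: Showing that $s(z)=O(\delta)$.** The point $\xi_0$ is a simple zero of $\hat q_\infty^2-\hat\rho_\infty^2$. So for large $l$, the polynomial $Q-\hat\rho^2$ has a real zero $\xi$ with $\xi\to\xi_0$.

Let $I$ be a small, relatively open neighborhood of $\{\xi_1,\dots,\xi_m\}$ in $[0,1]$, whose closure lies to the right of $\xi_0$. Define $\psi\in\Pi_{m-1}$ by
$$\int_I v\,\psi\,\lambda(\lambda-\xi)M^2F^2\,d\nu=-v(z)\quad\text{for all }v\in\Pi_{m-1}.\tag{3.11}$$
The relative boundary of $I$ is $\nu_\infty$-null. Hence this linear system converges to
$$\sum_{i=1}^m W_i\,v(\xi_i)\psi_\infty(\xi_i)=-v(z_\infty),$$
with weights $W_i>0$ that do not depend on $I$. The limit system is nonsingular. Thus $\psi$ exists for large $l$ and converges to $\psi_\infty$.

The $i$th Lagrange polynomial for the nodes $\xi_1,\dots,\xi_m$ has sign $(-1)^{i-1}$ at $z_\infty<\xi_1$. So $\psi_\infty(\xi_i)$ has sign $(-1)^i$. Consequently, the polynomial
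$$w=FM(\lambda-\xi)\psi$$
has a limit that is positive at $\xi_1,\dots,\xi_m$. That limit does not depend on $I$, so we may fix $I$ small enough that $w\ge0$ on $I$ for all large $l$.

We need two pointwise estimates. On $I$ we eventually have $|\hat q|\le\hat\rho$, and therefore
$$2F(u-\hat q)=(F-\hat q)^2+Q-\hat q^2\ge Q-\hat\rho^2.$$
On the compact set $[0,1]\setminus I$, the polynomials $(Q-\hat\rho^2)/(\lambda-\xi)$ converge uniformly to a polynomial with no zeros in that set. Hence $|w|=O(|Q-\hat\rho^2|)$ uniformly there.

Take $v=s$ in (3.11), and apply (3.6) to $(\lambda-\xi)\psi\in\Pi_m$. This gives
$$2s(z)=-\int_I2F(u-\hat q)w\,d\nu\le-\int_I(Q-\hat\rho^2)w\,d\nu=\int_{[0,1]\setminus I}(Q-\hat\rho^2)w\,d\nu.$$
By (3.5), the last integral is $O(\delta)$. Then (3.10) yields $D_j+D_{j+1}=O(z\delta)$, which contradicts (3.7). ∎

### 3.6. Proof of Theorem 3.3

Fix $\gamma$ and $t\in(0,\frac12]$. Let
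$$\pi_j=\lambda^{\gamma-2}\mu_j,\qquad \mathcal E_j=\int d\pi_j=\|B^{\gamma/2}(y^j-x^\star)\|^2,\qquad\sigma=\frac1{\mathcal E_c}\int\lambda\,d\pi_c\in(0,1].$$
Since $\lambda^{\gamma-2}$ is nonincreasing, Proposition 3.4 also holds with $\pi_c,\pi_0$ in place of $\mu_c,\mu_0$.

If $\mathcal E_c\le\rho(t)^{2c}\mathcal E_0$, the claim follows from $\bar q_t\ge\rho(t)$. So assume that
$$\mathcal E_c>\rho(t)^{2c}\mathcal E_0.\tag{3.12}$$
We have $a_0\le\mathcal E_0$. Jensen's inequality gives $a_c\ge\int\lambda^{3-\gamma}d\pi_c\ge\sigma^3\mathcal E_c$. Therefore,
$$\rho(t)^{2c}a_0/a_c\le\sigma^{-3}.$$

Let $0<z\le t$ with $z<\theta$, and choose $j^*$ with $\theta_{j^*}=\theta$. Group the cycles $1,\dots,c-1$ into the pairs $(1,2),(3,4),\dots$. Apply Lemma 3.6 to cycle $0$, to a possible unpaired last cycle, and to the pair containing $j^*$, if there is one. These are at most four cycles. Apply Theorem 3.7 to all other pairs. Since $0<h_1\le\dots\le h_{c-1}\le1$, we obtain
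$$\sum_{j<c}D_j-\log(1-z/\theta)\le Cz.$$
Equivalently,
$$G(z)\le q_t(z)^{2c}\,e^{Cz}\big(\rho(t)^{2c}a_0/a_c\big)^\beta.$$
Recall that $\beta\le Cz$, and that $G$ is nonincreasing and vanishes on $[\theta,1]$. Thus (3.12) implies
$$G(\lambda)\le\bar q_t(\lambda)^{2c}\,e^{K\min\{\lambda,t\}}\quad\text{on }(0,1],\qquad K=C_1\Big(1+\log\frac1\sigma\Big).\tag{3.13}$$
Jensen's inequality and Proposition 3.4 now give
$$e^{-K\sigma}\mathcal E_c\le\int e^{-K\lambda}\,d\pi_c\le\int e^{-K\lambda}G\,d\pi_0\le\int\bar q_t^{\,2c}\,d\pi_0.$$
Since $K\sigma\le C_1$ for all $\sigma\in(0,1]$, the proof is complete. ∎

## 4. A Sharp Comparison with the Gradient Method

In (3.13), the loss at a small eigenvalue is proportional to that eigenvalue. It can therefore be read as a delay by a number of gradient steps.

**Theorem 4.1.** *Let Assumption 2.1 hold, let $c\ge1$, and let $0<\varepsilon\le\frac12$. For every integer $N$ with*
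$$0\le N\le\tau c-C_3\log(c/\varepsilon),\tag{4.1}$$
*we have*
$$f(y^c)\le f(g^N(x^0))+\varepsilon\,(f(x^0)-f^\star).\tag{4.2}$$
*The same holds with $f-f^\star$ replaced by $\|\nabla f\|^2$ or by $\|\cdot-x^\star\|^2$.*

For AA-R, the point $y^c$ is reached after $k=c(m+1)$ steps, and $\tau c=\chi_mk$. So if the gradient method reaches relative accuracy $\varepsilon$ in $N$ steps, then AA-R reaches $2\varepsilon$ within $N/\chi_m+O(\log(N/\varepsilon))$ steps.

*Proof.* In the notation of Section 3.6, we must show that
$$\mathcal E_c\le\int(1-\lambda)^{2N}d\pi_0+\varepsilon\mathcal E_0.$$
We may assume $\mathcal E_c>\varepsilon\mathcal E_0$.

**Case 1: $\sigma\le\varepsilon/(2\tau c)$.** Proposition 3.4 and $G\le1$ give $\mathcal E_c\le\mathcal E_0$ and
$$\int(1-\lambda)^{2N}d\pi_0\ge\int(1-\lambda)^{2N}d\pi_c\ge(1-2N\sigma)\mathcal E_c\ge\mathcal E_c-\varepsilon\mathcal E_0.$$

**Case 2: $\sigma>\varepsilon/(2\tau c)$.** Put $\Lambda=\log(c/\varepsilon)\ge\log2$. Then $K\le C_2\Lambda$. Choose $C_3$ so large that
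$$\tau/C_3\le\min\{\log2,\,1/C_2\},\qquad C_3\ge C_2+\max_{[0,\log2]}|\varphi''|.$$
By (4.1), $\Lambda/c\le\tau/C_3$. Define $t$ by $r_t=\Lambda/c$. Then $t\le\frac12$ and $Kt\le\Lambda$. Since $\varphi'\ge1$, we also have $\rho(t)^{2c}\le e^{-2\Lambda}\le\varepsilon$. Hence (3.12) holds, and so does (3.13).

For $\lambda\ge t$, this gives $G(\lambda)\le e^{-\Lambda}\le\varepsilon$. For $\lambda\le t$, (3.2) and the concavity of $\varphi$ give $q_t(\lambda)\le(1-\lambda)^{\varphi'(r_t)}$. Hence
$$G(\lambda)\le(1-\lambda)^{2c\varphi'(\Lambda/c)-K}\le(1-\lambda)^{2(\tau c-C_3\Lambda)}\le(1-\lambda)^{2N}.$$
Proposition 3.4 for the measures $\pi_j$, with $w=1$, finishes the proof. ∎

Neither term in (4.1) can be improved.

**Proposition 4.2.**

(i) *Let $\tau'>\tau$. For every $c\ge1$, there is a problem in dimension $m+1$ such that, for all $N\ge\tau'c$,*
$$f(y^c)-f(g^N(x^0))\ge(e^{-2\tau}-e^{-2\tau'})(f(x^0)-f^\star).$$

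(ii) *Let $c$ be sufficiently large and $e^{-c}\le\varepsilon\le c^{-2}$. There is a problem in dimension $m+1$ for which (4.2) fails with some $N\le\tau c-C^{-1}\log(c/\varepsilon)$.*

*Proof.* We use periodic orbits on $m+1$ eigenvectors, as in [4, 7]. Given $r>0$, let $t=1-e^{-r}$ and $p=q_t/M$. Let $B=\operatorname{diag}(\xi_0,\dots,\xi_m)$ with the points (3.1). Choose $x^0$ so that
$$\xi_i\,\mu_0(\{\xi_i\})=\Big|p(\xi_i)\prod_{l\ne i}(\xi_i-\xi_l)\Big|^{-1}.$$
For $s\in\Pi_{m-1}$, the integral $\int\lambda ps\,d\mu_0$ is, up to sign, an $m$th divided difference of $s$. It therefore vanishes, so $F_0=q_t$ and $\mu_1=\rho(t)^2\mu_0$. By induction, every cycle reduces $f-f^\star$ by exactly the factor $\rho(t)^2$. Since $\lambda_{\min}(B)=t$, we get
$$\frac{f(y^c)-f(g^N(x^0))}{f(x^0)-f^\star}\ge e^{-2c\varphi(r)}-e^{-2Nr}.\tag{4.3}$$

For (i), take $r=1/c$ and use $\varphi(r)\le\tau r$.

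For (ii), take $r=\log(1/\varepsilon)/(8\tau c)\le\frac18$ and $N=\lceil c\varphi(r)/r\rceil+1$. The right side of (4.3) is at least $\varepsilon^{1/4}(1-e^{-2r})\ge\varepsilon^{1/4}r$. This exceeds $\varepsilon$ for large $c$, because $\varepsilon^{3/4}\le c^{-3/2}$. Finally, $\varphi(r)\le\tau r-r^2/C$ gives $N\le\tau c-cr/C+2$, and $cr\ge\log(c/\varepsilon)/(12\tau)$. ∎

We now return to the setting of (1.1). Let $f$ be $L$-smooth, and let it be strongly convex with Lipschitz Hessian near a stationary point $x^\star$. Put $f^\star=f(x^\star)$. Fix a bound for the condition numbers of the matrices
$$X_k=[x^{k-\hat m+1}-x^{k-\hat m},\dots,x^k-x^{k-\hat m}],$$
and call a run of AA-R *regular* if it respects this bound. These are the assumptions (A.1)–(A.4) of [11].

**Corollary 4.3.** *For each $\varepsilon\in(0,\frac12]$, there is a neighborhood $U$ of $x^\star$ such that every regular run with $x^0\in U$ satisfies*
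$$f(y^c)\le f(g^N(x^0))+2\varepsilon\,(f(x^0)-f^\star)$$
*for all $c\ge1$ and all $N$ obeying (4.1).*

The proof is given in Appendix B.

## 5. Conclusion

AA-R optimizes only the current cycle and uses no spectral information beyond $L$. On convex quadratics it nevertheless satisfies, up to a constant, the envelope bound of the Chebyshev cycle chosen with knowledge of the spectrum, the initial point, and the horizon. Over a run, each of its steps is worth $\chi_m$ gradient steps, and no larger constant is valid. The main tool is a two-cycle inequality whose error terms telescope. We leave open how the constants grow with $m$, and whether Theorem 3.3 holds with $C=1$ for the gradient norm.

## Appendix A. Proof of Lemma 3.2

Write $\hat\rho=\rho(\hat t)$. For $v\in\mathcal Q$, let $\Phi(v)$ be the value at $z$ of the polynomial $(v/M-1)/\lambda$. Let $\mathcal U$ consist of all $v$ that satisfy the hypotheses imposed on $u$, for some points $\eta_i$, and have $\Phi(v)\ge\Phi(u)$. Since $s(z)=\Phi(u)-\Phi(q_{\hat t})$, it suffices to show that $q_{\hat t}$ is the unique maximizer of $\Phi$ on $\mathcal U$.

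For $v\in\mathcal U$, the polynomial $v/M$ has zeros $z<\vartheta_1<\dots<\vartheta_m<1$, and $\Phi(v)\le-1/\vartheta_1$. Hence $\vartheta_1\ge1/|\Phi(u)|>z$, where the last inequality uses $u(z)>0$. It follows that $\mathcal U$ is compact.

Let $v$ be a maximizer. Take $\eta_i$ to maximize $|v|$ on $[\vartheta_i,\vartheta_{i+1}]$, where $\vartheta_{m+1}=1$. Suppose that $|v(\eta_l)|>\hat\rho$ for some $l$. Define $\psi\in\Pi_{m-1}$ by
$$\psi(\eta_l)=(-1)^{l-1},\qquad \psi(\eta_i)=(-1)^i\epsilon\quad(i\ne l).$$
Lagrange interpolation shows that $\psi(z)>0$ for small $\epsilon>0$. For small $\epsilon'>0$, the polynomial $v+\epsilon'\lambda M\psi$ then lies in $\mathcal U$ and has a larger value of $\Phi$. This contradiction shows that $|v(\eta_i)|=\hat\rho$ for all $i$.

Let $t'<\vartheta_1$ solve $v(t')=\hat\rho$, and put $V(\lambda)=\hat\rho\,T((1-\lambda)/(1-t'))$. Both $v$ and $V$ lie in $M\Pi_m$ and are bounded in modulus by $\hat\rho$ on $[t',1]$. Each takes the values $\pm\hat\rho$ alternately at $m+1$ points of this interval.

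Label them $V_1,V_2$ so that $(V_1-bV_2)/M\in\Pi_{m-1}$ for some $|b|\le1$. This polynomial weakly alternates in sign at $m+1$ points, and its $m$th divided difference there is zero. It therefore vanishes identically. Evaluation at $t'$ gives $b=1$, so $v=V$.

The zeros of $v$ are positive, so $t'$ is admissible. Finally, $v(0)=1$ gives $\rho(t')=\hat\rho$. Hence $v=q_{\hat t}$. ∎

## Appendix B. Proof of Corollary 4.3

Let $\mu$ be the local strong convexity modulus. By [11, Proposition 3.5], regular runs that start close enough to $x^\star$ stay in the region of strong convexity and satisfy
$$\|\nabla f(x^{k+1})\|\le\Big(1-\frac{\mu}{2L}\Big)\|\nabla f(x^k)\|.\tag{B.1}$$

Suppose the claim fails along a sequence of regular runs with $\Delta=\|x^0-x^\star\|\to0$. Gradient iterates remain near $x^\star$, so failure implies
$$f(y^c)-f^\star>2\varepsilon(f(x^0)-f^\star).\tag{B.2}$$
By (B.1), $c$ is bounded, and hence so is $N$. Pass to a subsequence on which both are constant and $(x^k-x^\star)/\Delta\to\bar x^k$ for all $k\le c(m+1)$.

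Let $B=\nabla^2f(x^\star)$ and $\bar f(x)=\frac12x^\top Bx$. Then
$$\nabla f(x^k)/\Delta\to B\bar x^k,\qquad (f(x^k)-f^\star)/\Delta^2\to\bar f(\bar x^k).$$
By (B.1) and (B.2), all these $\bar x^k$ are nonzero.

For $\hat m\ge1$, the first column of $\lim X_k/\Delta$ is $-B\bar x^{k-\hat m}/L\ne0$. Regularity therefore forces this limit to have full column rank. The rescaled gradient differences converge to $B\lim X_k/\Delta$, which also has full column rank. Thus the least-squares coefficients converge, and $(\bar x^k)$ is the AA-R sequence for $\bar f$.

The rescaled gradient iterates likewise converge to the gradient iterates $\bar g^N(\bar x^0)$ of $\bar f$. In the limit,
$$\bar f(\bar x^{c(m+1)})\ge\bar f(\bar g^N(\bar x^0))+2\varepsilon\bar f(\bar x^0).$$
Since $\bar f(\bar x^0)>0$, this contradicts Theorem 4.1. ∎
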